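# Inference for Space-Time Hawkes Processes from an Arbitrarily Small Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Catalogues of earthquakes, crimes or infections cover a bounded region, but triggering does not stop at its border. This paper studies what can be learned about a space-time Hawkes process when every event outside a fixed spatial window is missing. We prove that a finite-support kernel able to send offspring in all directions is determined by the first three moments of the process in any window, however small. This includes its values at distances at which no pair of events is ever observed. For spatially symmetric kernels, the result survives an unknown inhomogeneous baseline and an unknown detection rate. Regular stationary parametric models can be fitted at rate $T^{-1/2}$, where $T$ is the observation time, from statistics precomputed on a fixed grid. For nonparametric estimation we find a sharp threshold. The minimax rate is the classical polynomial one if every parent–offspring displacement fits inside the window, and it is logarithmic as soon as some do not.

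## 1 Introduction

Self-exciting point processes are a standard model for spatio-temporal event data in seismology, criminology and epidemiology [15]. Such data are collected in a window: a city, a country, the area covered by a seismic network. Events outside the window trigger events inside it, and chains of triggering leave the window and return. The resulting edge effects are known to bias the fitted parameters, see [21] and [15, Section 3.1]. The usual remedy is to set aside a guard band along the border [20], which requires a window that is large compared with the range of the kernel.

Recent methods and theory treat the window as a closed system. Siviero, Staerman, Clémençon and Moreau [16], extending [17], fit general parametric kernels by combining finite support, discretization and precomputation. They bound the discretization error and assess by simulation how the statistical error depends on the duration and on the window. Miscouridou and Sulem [13] prove identifiability and posterior contraction for a process confined to a box that contains the whole spatial support of the kernel. Baars, Laeven and Mandjes [3] obtain error bounds for penalized least squares, again with all parents observed. To our knowledge, no earlier result identifies a nonparametric kernel at displacements that do not fit in the window. Indeed, neither the likelihood nor the $\ell_2$ loss built from the observed events depends on these values.

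Here we show that a long observation period compensates for a small window. First, three moments in any window determine the whole kernel. No smoothness, separability or genericity is assumed, and the support need not be known. Second, the three ingredients of [16] can be rearranged into a $\sqrt T$-consistent, asymptotically normal estimator, with both the window and the grid held fixed. Third, we find the window size at which edge effects change the nonparametric minimax rate from polynomial to logarithmic.

Several ideas come from earlier work. Under full observation, second-order statistics determine a temporal Hawkes kernel [4]. Third-order cumulants were computed in [9] and used for networks in [1], and second-order or moment methods for aggregated counts appear in [7, 19]. Our splitting into low and high frequencies follows the control theory of the heat equation [12]. The saddle-point analysis is of the kind used for Green functions of random walks [14]. Extracting information from the interaction of two waves is inspired by inverse problems for nonlinear equations [10]. Passing from uniqueness to Lipschitz stability by compactness is standard [2, 5].

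Section 2 sets out the model. Section 3 presents the approach and the results, and Section 4 lists what remains open. Proofs are in the appendix.

## 2 Space-time Hawkes processes in a window – background and framework

Let $E=\mathbb R^d\times\mathbb R$ with $d\ge1$, and write its points as $u=(x,t)$. A *kernel* is a nonnegative function $g\in L^1(E)$ that vanishes for $t<0$ and has mass $\alpha=\int g<1$. It has *finite support* if it vanishes outside a compact set. The space-time Hawkes process (STHP) $N$ with baseline $\mu$ and kernel $g$ has conditional intensity
$$\lambda(u)=\mu+\sum_{u_n\in N,\ t_n<t}g(u-u_n).$$

We use its cluster construction [8]. Immigrants form a Poisson process of intensity $\mu$ on $E$, and each event $v$ has a Poisson process of children with intensity $g(\cdot-v)$. The size $\ell$ of a cluster has a finite exponential moment. Except in Theorem 2, $\mu$ is a positive constant, so that $N$ is stationary.

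The window $\mathcal S\subset\mathbb R^d$ is a compact set with nonempty interior. **Only the events in $O_T=\mathcal S\times[0,T]$ are observed.**

Put $R=\sum_{k\ge0}g^{*k}$, where $g^{*0}=\delta_0$, and $\mathsf Rf(v)=\int f(v+u)R(du)$. The mean intensity is $m=R*\mu$. For bounded, compactly supported $\phi_j$, write $N\phi_j=\int\phi_j\,dN$ and $\psi_j=\mathsf R\phi_j$. Then (see [9] and Section A.1)
$$\begin{aligned}
\operatorname{cum}(N\phi_0,N\phi_1)&=\int m\,\psi_0\psi_1,\\
\operatorname{cum}(N\phi_0,N\phi_1,N\phi_2)&=\int m\,\big[\psi_0\mathsf R(\psi_1\psi_2)+\psi_1\mathsf R(\psi_0\psi_2)+\psi_2\mathsf R(\psi_0\psi_1)-2\psi_0\psi_1\psi_2\big].
\end{aligned}\tag{1}$$

In the stationary case $m=\mu/(1-\alpha)$. In terms of the successive lags $w=u_1-u_0$ and $w'=u_2-u_1$, the two cumulant measures are $m\,du_0\,\kappa^{(2)}(dw)$ and $m\,du_0\,\kappa^{(3)}(dw,dw')$.

Denote Laplace transforms by $\tilde\nu(\zeta)=\int e^{\zeta\cdot u}\nu(du)$, with $\zeta=(z,s)\in\mathbb C^d\times\mathbb C$, and set $D=1-\tilde g$. For imaginary arguments, (1) reads
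$$\tilde\kappa^{(2)}(\zeta)=\frac1{D(\zeta)D(-\zeta)},\qquad
\tilde\kappa^{(3)}(\zeta,\zeta')=\frac{D(\zeta)^{-1}+D(\zeta'-\zeta)^{-1}+D(-\zeta')^{-1}-2}{D(-\zeta)\,D(\zeta-\zeta')\,D(\zeta')}.\tag{2}$$
A window reveals $\kappa^{(2)}$ and $\kappa^{(3)}$ only at small spatial lags, so these transforms cannot be computed directly from the data.

## 3 A method for inference from any window

### 3.1 The inference approach – Key components

*Dispersion surface.* The real zeros of $D$ form a strictly concave graph $\Sigma=\{(z,\gamma(z))\}$. Its highest point governs the correlations at a fixed place over long time lags. The following assumption ensures that this point exists.

**Assumption 1.** For every unit vector $v\in\mathbb R^d$, $\int (v\cdot x)_+\,g(x,t)\,dx\,dt>0$.

This says that offspring are not confined to a half-space through their parent. It holds for all the kernels used in [16], and it allows drift, anisotropy and disconnected supports.

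*Continuation.* At long time lags, cumulants are nearly band-limited in space. Two models that agree in a small window therefore agree in every bounded one, up to errors that decay faster than any exponential. Since the kernels have finite support, this allows us to clear denominators in (2).

*Interaction.* Triples of events separated by two long lags reveal the residue of $\tilde\kappa^{(3)}$ on $\Sigma\times\Sigma$, which contains the factor $1/D(\zeta-\zeta')$. Because $\Sigma$ is curved, the differences $\zeta-\zeta'$ fill an open set. Analyticity then determines $D$.

### 3.2 Identifiability from three moments

**Theorem 1.** *Consider two stationary STHPs with finite-support kernels $g_1,g_2$, where $g_1$ satisfies Assumption 1. If their moment measures of orders one, two and three coincide on $\mathcal S\times\mathbb R$, then $\mu_1=\mu_2$ and $g_1=g_2$ almost everywhere.*

The proof is in Section A.3. The theorem applies even when $g$ vanishes at all distances up to $\operatorname{diam}\mathcal S$. In that case no event is ever observed together with its parent.

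Real catalogues are inhomogeneous and incomplete. For symmetric kernels neither feature prevents identification, and finite support can be relaxed.

**Theorem 2.** *For $i=1,2$, let $g_i$ be a kernel with $g_i(-x,t)=g_i(x,t)$. Suppose that, for some $s_i,\varepsilon>0$,*
$$\int e^{s_it}g_i=1\qquad\text{and}\qquad\int e^{s_it+\varepsilon|u|}g_i<\infty .$$
*Let the baseline $\mu_i(x,t)$ be any bounded nonnegative measurable function, and let events be recorded independently with probability $p_i\in(0,1]$. If the recorded processes have the same nonzero moment measures of orders one, two and three on $\mathcal S\times\mathbb R$, then $g_1=g_2$ almost everywhere.*

The proof is in Section A.4. The hypothesis covers every nonzero symmetric kernel with finite support, as well as the usual kernel that is Gaussian in space and exponential in time.

### 3.3 Parametric inference with precomputed statistics

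Let $\mathcal G_J$ be the set of half-open dyadic cubes of side $2^{-J}$ contained in $\mathcal S\times[0,J)$. For $T\ge 2J$, put $n_T=\lfloor T\rfloor-J+1$. Let $\widehat\Psi_J$ be the vector with coordinates
$$\frac1{n_T}\sum_{j=0}^{n_T-1}\ \prod_{i=1}^kN\big(A_i+(0,j)\big),\qquad k\le3,\quad (A_1,\dots,A_k)\in\mathcal G_J^k .$$
The coordinates with $k\le2$ play the role of the precomputed terms of [16]. The expectation $\Psi_J(\theta)$ under a model $\theta$ is given exactly by (1). We take a measurable minimizer
$$\widehat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta}\ \big|\widehat\Psi_J-\Psi_J(\theta)\big|_2^2.\tag{3}$$
Once $\widehat\Psi_J$ has been computed, the optimization no longer involves the events.

Fix a box $Q=\mathcal W\times[0,W_T]$, with $\mathcal W=\prod_{j=1}^d[-W_j,W_j]$.

**Theorem 3.** *Let $\Theta$ be a compact subset of a Euclidean space. Let $\theta\mapsto(\mu_\theta,g_\theta)\in\mathbb R\times L^1(Q)$ be $C^1$ near $\Theta$, and injective with injective differential on $\Theta$. Suppose that each $\theta\in\Theta$ defines a stationary STHP satisfying Assumption 1. Then for every window there is $J_0$ such that, for each fixed $J\ge J_0$,*
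$$\sup_{\theta\in\Theta}\mathbb E_\theta|\widehat\theta-\theta|^2=O(1/T).$$
*If $\theta$ is interior to $\Theta$, then $\sqrt T(\widehat\theta-\theta)$ converges in law to $\mathcal N(0,BVB^\top)$. Here $V=\lim T\operatorname{Cov}(\widehat\Psi_J)$ and $B$ is the pseudo-inverse of the Jacobian of $\Psi_J$ at $\theta$.*

The proof, in Section A.5, rests on a linearized version of Theorem 1.

### 3.4 On the cost of edge effects – theoretical guarantees

Fix $\beta,\Lambda>0$, $0<\bar\alpha<1$ and $0<\mu_-\le\mu_+$. Let $\mathcal F$ be the set of pairs $(\mu,g)$ in which $\mu\in[\mu_-,\mu_+]$ and $g$ is a kernel vanishing outside $Q$ with
$$\|g\|_{C^\beta(Q)}\le\Lambda,\qquad\int g\le\bar\alpha,\qquad\inf_{|v|=1}\int(v\cdot x)_+\,g\ge c_0 .\tag{4}$$
Here $C^\beta(Q)$ is the Hölder space. Jumps at the boundary of $Q$ are allowed, as for truncated kernels. We take $c_0>0$ small enough that, for some $c_1>0$, the kernel
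$$g_0(x,t)=c_1\mathbf 1_Q(x,t)\,e^{-1/t-1/(W_T-t)}$$
satisfies (4) strictly. Define the minimax risk by
$$\mathcal R_T=\inf_{\widehat g}\ \sup_{(\mu,g)\in\mathcal F}\big(\mathbb E\|\widehat g-g\|_2^2\big)^{1/2},$$
where $\widehat g$ may be any function of the events in $O_T$.

**Theorem 4.** *Let $\mathcal S$ be convex, and write $\mathcal S-\mathcal S=\{x-y:x,y\in\mathcal S\}$.*

1. *If $\mathcal W$ lies in the interior of $\mathcal S-\mathcal S$, then $\mathcal R_T\asymp T^{-\beta/(2\beta+d+1)}$.*
2. *If $\mathcal W\not\subset\mathcal S-\mathcal S$, then $(\log T)^{-a_1}\lesssim\mathcal R_T\lesssim(\log T)^{-a_2}$, where $a_1,a_2>0$ depend only on $\beta$ and $d$.*

The proof occupies Sections A.6 to A.8. For a window $[-S,S]^2$ and a support $[-W,W]^2$, as in [16], the threshold is $W=2S$. A guard band leaves no data once $W\ge S$. Thus for $S<W<2S$ the conditional intensity cannot be evaluated anywhere in the window, and yet the classical rate is attained. For $W>2S$, no estimator achieves a polynomial rate over $\mathcal F$, whatever the smoothness $\beta$.

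## 4 Conclusion and perspectives

A bounded window costs neither identifiability nor the parametric rate. Its nonparametric cost changes abruptly when the range of the kernel exceeds the width of the window.

Several questions remain. The level $J_0$ and the constants in the upper bounds come from compactness and are not explicit, so we make no claim about finite-sample performance. The two logarithmic exponents in Theorem 4 do not match, and the rate exactly at the threshold is not determined. Kernels confined to a half-space and processes with several event types are not covered.

## A Technical details

The positive constants $c$ and $C$ may change from line to line.

### A.1 Cumulants and the dispersion surface

Let $Z_v$ be the sum of $\phi$ over a cluster rooted at $v$. The $k$-th cumulant of $N\phi$ is $\int\mu(v)\,\mathbb EZ_v^k\,dv$. The function $U(v)=\mathbb Ee^{iyZ_v}-1$ satisfies
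$$1+U(v)=\exp\Big(iy\phi(v)+\int U(v+u)g(u)\,du\Big).$$
Expanding in $y$ gives $\mathbb EZ=\psi=\mathsf R\phi$, $\mathbb EZ^2=\mathsf R(\psi^2)$ and $\mathbb EZ^3=\mathsf R\big(3\psi\,\mathsf R(\psi^2)-2\psi^3\big)$. Polarization yields (1) for any bounded baseline.

Call a real point $\zeta^*=(z^*,s^*)$ an *apex* of $g$ if $\tilde g$ is finite near $\zeta^*$, $\tilde g(\zeta^*)=1$ and $\nabla_z\tilde g(\zeta^*)=0$. Since $\partial_s\tilde g(\zeta^*)>0$, on a complex neighbourhood of $\zeta^*$ we have
$$D(z,s)=(\gamma(z)-s)\,\tau(z,s),\tag{5}$$
with $\gamma,\tau$ holomorphic, $\tau(\zeta^*)>0$ and $\nabla\gamma(z^*)=0$. Differentiating $\tilde g(z,\gamma(z))=1$ twice at a real point gives
$$\nabla^2\gamma\int t\,e^{\zeta\cdot u}g=-\int(x+t\nabla\gamma)(x+t\nabla\gamma)^\top e^{\zeta\cdot u}g .$$
As $g$ is a density, $\nabla^2\gamma$ is negative definite. Hence, for small real $\xi$,
$$\gamma(z^*+i\xi)=s^*+\tfrac12\,\xi^\top\big(-\nabla^2\gamma(z^*)\big)\xi+O(|\xi|^3).\tag{6}$$

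If $g\neq0$ has finite support, then $s\mapsto\tilde g(z,s)$ increases from $0$ to $\infty$. So $\gamma$ is real-analytic and strictly concave on all of $\mathbb R^d$. Under Assumption 1, for each real $s$,
$$\tilde g(z,s)\ge c_s\int(z\cdot x)_+\,g\ge c_s'|z|.$$
Thus $\gamma(z)\to-\infty$ as $|z|\to\infty$, and the maximum of $\gamma$ gives an apex.

For finite-support kernels $g_1\ne0$ and $g_2$, possibly equal,
$$\zeta\mapsto D_2(-\zeta)\ \text{ does not vanish identically on }\Sigma_1.\tag{7}$$
Otherwise $g_2\ne0$, and $\gamma_2(-z)=-\gamma_1(z)$ would be both strictly concave and strictly convex.

**Lemma 1.** *Let $f$ be real-analytic near $0\in E$. If $f(\zeta-\zeta')$ depends only on $\zeta'$ for $\zeta,\zeta'\in\Sigma$ near an apex, then $f$ is constant near $0$.*

*Proof.* Taking $\zeta=\zeta'$ shows that $f(\zeta-\zeta')=f(0)$ for all such pairs. Distinct points of $\Sigma$ have non-parallel tangent planes. Hence $(\zeta,\zeta')\mapsto\zeta-\zeta'$ is a submersion off the diagonal, and its image contains an open set. ∎

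### A.2 Two lemmas on long time lags

Let $n\in\{1,2\}$. Let $\mathbf e\in E^n$ have all its spatial coordinates equal to $0$ and all its time coordinates equal to $1$. Write $\mathbf x$ for the spatial part of a point of $E^n$, and $\|\chi\|$ for the $C^{2d+3}$ norm of a complex test function $\chi$. If $\chi$ is supported in a fixed compact set, then $|\tilde\chi|\le C\|\chi\|(1+|\operatorname{Im}\zeta|)^{-2d-3}$ on sets with bounded real part. This justifies the contour shifts below.

A finite signed measure $\nu$ on $E^n$ is *negligible* if, for every compact set and every $A>0$,
$$|\chi*\nu(t\mathbf e)|\le C\|\chi\|e^{-At}\tag{8}$$
for all large $t$ and all $\chi$ supported in that set. Convolution with a compactly supported finite measure preserves negligibility.

**Lemma 2.** *Suppose that $\tilde\nu$ is a linear combination of products of factors $1/D_i(\pm\omega)$ and $\tilde h(\pm\omega)$. Here the kernels $g_i$ and the function $h\in L^1$ have finite support, $\omega=\zeta$ if $n=1$, and $\omega\in\{\zeta,\zeta',\zeta-\zeta'\}$ if $n=2$. If $\nu$ vanishes on $\{|\mathbf x|<\varepsilon\}$ for some $\varepsilon>0$, then $\nu$ is negligible.*

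*Proof.* By a partition of unity, it suffices to bound $F(\mathbf x)=\chi*\nu(\mathbf x+t\mathbf e)$ for $|\mathbf x|\le X$, where $X$ is fixed and $\chi$ is supported in $\{|\mathbf x|<\varepsilon/2\}$. Then $F$ vanishes for $|\mathbf x|<\varepsilon/2$.

Fix $A$. By the Riemann–Lebesgue lemma in $x$ and dominated convergence in $t$, there is $M$ such that $|\tilde g_i(i\xi,s)|\le1/2$ whenever $|\xi|\ge M$ and $|\operatorname{Re}s|\le A$. Split the Fourier inversion integral as $F=F_{\rm lo}+F_{\rm hi}$, where $F_{\rm lo}$ contains the spatial frequencies of norm at most $4M$.

Consider $F_{\rm hi}$. If $n=1$, move $s$ to the line $\operatorname{Re}s=A$. If $n=2$, at most one of $\xi$, $\xi'$ and $\xi-\xi'$ has norm less than $M$. If it is $\xi$, shift $s'$ by $A$. If it is $\xi'$, shift $s$ by $A$. Otherwise shift both together. In each case an argument with small spatial frequency stays imaginary, so $\tilde\nu$ remains holomorphic and bounded. Therefore
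$$\|F_{\rm hi}\|_\infty\le C_A\|\chi\|e^{-At}.$$

The $j$-th directional derivatives of $F_{\rm lo}$ are bounded by $C\|\chi\|(4M)^j$. On the line through $0$ and $\mathbf x$, interpolate $F_{\rm lo}$ at the nodes $j\varepsilon/(4k)$, $0\le j\le k$. At these nodes $F_{\rm lo}=-F_{\rm hi}$. The absolute values of the Lagrange polynomials at $\mathbf x$ sum to at most
$$\sum_{j=0}^k\frac{(X+\varepsilon)^k}{(\varepsilon/4k)^k\,j!\,(k-j)!}\le K^k,\qquad K=\frac{8e(X+\varepsilon)}\varepsilon .$$
The interpolation remainder formula gives
$$|F(\mathbf x)|\le C_A\|\chi\|\Big(K^ke^{-At}+\frac{(4M(X+\varepsilon))^{k+1}}{(k+1)!}\Big).$$
Take $k=\lceil t\rceil$. Since $K$ does not depend on $A$ and $A$ is arbitrary, (8) follows. ∎

**Lemma 3.** *Let $g_1,g_2$, possibly equal, have a common apex $\zeta^*$ and the same $\gamma$ near $z^*$. Let $\nu=P*(R_1*R_2)^{\otimes n}$, where $P$ is a finite signed measure and $|P|$ has a finite transform near $(\zeta^*,\dots,\zeta^*)$. Assume that*
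$$H=\tilde\nu\,\prod_{j=1}^n(\gamma(z_j)-s_j)$$
*extends holomorphically near this point. Call the restriction of $H$ to $\Sigma^n$ the residue of $\tilde\nu$.*

*(a) For every small $r>0$ there is $\eta>0$ such that, for $\chi$ supported in a fixed compact set,*
$$e^{ns^*t}\,\chi*\nu(t\mathbf e)=\frac1{(2\pi)^{nd}}\int_{\max_j|\xi_j|\le r}\tilde\chi\,H\,e^{-t\Gamma(\xi)}\,d\xi+O(\|\chi\|e^{-\eta t}).\tag{9}$$
*Here $\tilde\chi H$ is evaluated at $z_j=z^*+i\xi_j$, $s_j=\gamma(z_j)$, and $\Gamma(\xi)=\sum_j(\gamma(z_j)-s^*)$.*

*(b) If (8) holds for every $A$ and all $\chi$ supported in some neighbourhood of $0$, then the residue vanishes near $(\zeta^*,\dots,\zeta^*)$.*

Since $(\delta_0-g_i)*R_i=\delta_0$, the lemma covers $\nu=\sum_iP_i*R_i^{\otimes n}$. The residue is then $\sum_i\tilde P_i/\prod_j\tau_i(\zeta_j)$.

*Proof.* (a) On $\zeta^*+i\mathbb R^{d+1}$, $\tilde g_i$ is the characteristic function of a density. Its modulus is therefore bounded away from $1$ outside any neighbourhood of $\zeta^*$. Hence, for small $\eta_0$, each $D_i$ is bounded away from zero on the set
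$$\{\operatorname{Re}z=z^*,\ |\operatorname{Re}s-s^*|\le\eta_0\},$$
except in a small neighbourhood of $\zeta^*$. In that neighbourhood (5) holds, and (6) gives $\operatorname{Re}\gamma(z^*+i\xi)\ge s^*+c|\xi|^2$.

Take $r$ so small that $|\gamma(z^*+i\xi)-s^*|\le\eta_0/4$ for $|\xi|\le r$. Put $\eta=\min(cr^2/4,\eta_0/2)$. Write the inversion integral for $\chi*\nu(t\mathbf e)$ over $\operatorname{Re}z_j=z^*$, $\operatorname{Re}s_j=s^*-\eta$, where all transforms converge absolutely.

Where some $|\xi_j|>r$, move that $s_j$ to the line $\operatorname{Re}s_j=s^*+2\eta$. No zero is crossed, and the contribution is $O(\|\chi\|e^{-(ns^*+\eta)t})$.

Where all $|\xi_j|\le r$, replace each $s_j$-line by the line $\operatorname{Re}s_j=s^*+\eta_0$ together with the clockwise circle $|s_j-s^*|=\eta_0/2$. Every term involving a line obeys the same bound as before. By Cauchy's formula, the term involving only circles gives the integral in (9).

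(b) Fix a nonzero bump $\chi_0\ge0$ supported near $0$, whose derivatives of order $j$ are bounded by $C^{j+1}(j!)^2$. Let $a(\xi)$ be $\tilde\chi_0H$, evaluated as in (9). For small $r$, the Taylor series of $a$ converges geometrically on a complex neighbourhood of the domain of integration.

Let $b$ be its Taylor polynomial of degree $\lfloor t^{1/3}\rfloor$, with conjugated coefficients. Applying a differential operator in $\mathbf x$ to $\chi_0$ gives a test function $\chi$ with $\tilde\chi=b(\xi)\tilde\chi_0$ and $\|\chi\|=e^{o(t)}$. Since $|b-\bar a|\le Ce^{-ct^{1/3}}$ for real $\xi$ in the domain, (8) and (9) imply
$$\Big|\int|a|^2e^{-t\Gamma}\,d\xi\Big|\le Ce^{-ct^{1/3}}.$$

By (6), $|t\operatorname{Im}\Gamma|\le1$ on a ball $|\xi|\le c't^{-1/3}$, so $\operatorname{Re}e^{-t\Gamma}>0$ there. Outside this ball $|e^{-t\Gamma}|\le e^{-ct^{1/3}}$. Moreover $\operatorname{Re}e^{-t\Gamma}\ge c$ for $|\xi|\le t^{-1/2}$. Taking real parts gives
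$$\int_{|\xi|\le t^{-1/2}}|a|^2\,d\xi\le Ce^{-ct^{1/3}}.\tag{10}$$
Letting $t\to\infty$ shows that every Taylor coefficient of $a$ is zero. Finally, $\tilde\chi_0(\zeta^*,\dots,\zeta^*)>0$. ∎

### A.3 Proof of Theorem 1

The first moments give $m_1=m_2$. Since $\mathcal S$ contains a ball, the measures $\kappa_1^{(k)}-\kappa_2^{(k)}$, $k=2,3$, vanish at small spatial lags. By Lemma 2 they are negligible. Multiplying their transforms by factors $D_i(\pm\omega)$ amounts to convolving with compactly supported measures, so it preserves negligibility.

*Step 1: the surfaces coincide.* Multiply $\tilde\kappa_1^{(2)}-\tilde\kappa_2^{(2)}$ by $D_1(-\zeta)D_2(\zeta)D_2(-\zeta)$. The result is
$$\frac{D_2(\zeta)D_2(-\zeta)}{D_1(\zeta)}-D_1(-\zeta).$$
Apply Lemma 3 with the kernel $g_1$ alone. It shows that $D_2(\zeta)D_2(-\zeta)=0$ on $\Sigma_1$ near the apex, and hence on all of $\Sigma_1$ by analyticity. By (7), it is $D_2(\zeta)$ that vanishes identically. Thus $\Sigma_1=\Sigma_2=:\Sigma$.

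*Step 2: the residues coincide.* Multiply $\tilde\kappa_1^{(2)}-\tilde\kappa_2^{(2)}$ by $D_1(-\zeta)D_2(-\zeta)$ only. Lemma 3 gives
$$\tau_1(\zeta)D_1(-\zeta)=\tau_2(\zeta)D_2(-\zeta)\tag{11}$$
on $\Sigma$ near the apex. Next multiply $\tilde\kappa_1^{(3)}-\tilde\kappa_2^{(3)}$ by
$$\Pi=\prod_{i=1,2}D_i(-\zeta)\,D_i(-\zeta')\,D_i(\zeta-\zeta')\,D_i(\zeta'-\zeta).$$
By (2), $\Pi\tilde\kappa_i^{(3)}$ is the transform of $P_i*R_i^{\otimes2}$ for a compactly supported $P_i$. Its residue is
$$\frac{\Pi}{\tau_i(\zeta)D_i(-\zeta)\;\tau_i(\zeta')D_i(\zeta-\zeta')}.$$
By Lemma 3, these two residues are equal.

By (7) and $D_i(0)>0$, no factor of $\Pi$ vanishes identically on $\Sigma^2$. So $\Pi\ne0$ on a dense subset. Cancelling it and using (11), we obtain by continuity, near the apex,
$$\tau_1(\zeta')D_1(\zeta-\zeta')=\tau_2(\zeta')D_2(\zeta-\zeta').\tag{12}$$

*Step 3: the kernels coincide.* By (12) and Lemma 1, $D_1/D_2$ is constant near $0$, and therefore on $i\mathbb R^{d+1}$. Both $D_i$ tend to $1$ at infinity on that set, so the constant is $1$. Hence $g_1=g_2$, and then $\mu_1=\mu_2$. ∎

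### A.4 Proof of Theorem 2

By symmetry, $(0,s_i)$ is an apex of $g_i$. After a translation, $0$ is interior to $\mathcal S$, and there is a bounded $\phi\ge0$ with compact support in $\mathcal S\times(-\infty,0]$ such that $\int\phi\,m_i>0$ for both $i$.

Put $\sigma_i=m_i\mathsf R_i\phi$. At real points,
$$0<\tilde\sigma_i(\zeta)\le\|m_i\|_\infty\,\tilde\phi(\zeta)\,\tilde R_i(-\zeta).$$
This is finite near the apex, because $\tilde g_i<1$ near $(0,-s_i)$. By (1), $\operatorname{cum}(N\phi,N(du))=(\sigma_i*R_i)(du)$. Thinning multiplies a cumulant of $k$ test functions with disjoint supports by $p_i^k$. Therefore, for $\chi$ supported near $0$ and large $t$,
$$p_1^2\,\chi*\sigma_1*R_1(t\mathbf e)=p_2^2\,\chi*\sigma_2*R_2(t\mathbf e).\tag{13}$$

*The surfaces coincide.* Apply (9) to each side separately and substitute $\xi\to\xi/\sqrt t$. For $\chi=\chi_0$, the two sides are asymptotic to positive multiples of $t^{-d/2}e^{-s_it}$. So $s_1=s_2=s^*$.

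Suppose that $(\gamma_2-\gamma_1)(i\xi)=a_k(\xi)+O(|\xi|^{k+1})$, with $a_k\ne0$ homogeneous of degree $k$. Let $\gamma_{2,k}$ be the Taylor polynomial of degree $k$ of $\gamma_2$. Differentiating $\chi_0$ produces $\chi$ with
$$\tilde\chi(i\xi,s)=\overline{a_k(\xi)}\,\big(\gamma_{2,k}(i\xi)-s\big)\,\tilde\chi_0(i\xi,s).$$
The polynomial factor equals $|a_k|^2+O(|\xi|^{2k+1})$ at $s=\gamma_1(i\xi)$, and $O(|\xi|^{2k+1})$ at $s=\gamma_2(i\xi)$. The left side of (13) then has exact order $t^{-k-d/2}e^{-s^*t}$, while the right side is $O(t^{-k-(d+1)/2}e^{-s^*t})$. This contradiction shows that $\gamma_1=\gamma_2$ near $0$.

Lemma 3(b) now gives $p_1^2\tilde\sigma_1/\tau_1=p_2^2\tilde\sigma_2/\tau_2$ on $\Sigma$ near the apex.

*The third cumulant.* Drop the index $i$. Express $\operatorname{cum}(N\phi,N(du_1),N(du_2))$ in the variables $(u_1,u_2-u_1)$. By (1), its transform is
$$\frac{\tilde\sigma(\zeta)/D(\zeta)-2\tilde\sigma(\zeta)+Y(\zeta-\zeta',\zeta')+Y(\zeta',\zeta-\zeta')}{D(\zeta-\zeta')\,D(\zeta')},$$
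where
$$Y(\omega,\omega')=\iint m(v)\,e^{\omega\cdot v+\omega'\cdot(v+u)}\,\mathsf R\phi(v+u)\,R(du)\,dv .$$
The function $Y$ is the transform of a positive measure. At real points it is at most $\|m\|_\infty\tilde\phi(\omega+\omega')\tilde R(-\omega-\omega')\tilde R(-\omega)$. Since $\tilde R$ is finite near $0$ and near $-\zeta^*$, Lemma 3 applies. The residue is
$$\frac{\tilde\sigma(\zeta)}{\tau(\zeta)\,\tau(\zeta')\,D(\zeta-\zeta')}.$$

Test functions supported near $0$ only involve $u_1$ near $(0,t)$ and $u_2$ near $(0,2t)$, both in the window. Hence $p^3$ times this residue is the same for both models. Dividing by the second-order identity gives (12), with $\tau_i$ replaced by $\tau_i/p_i$. Step 3 of Section A.3 concludes the proof. ∎

### A.5 Proof of Theorem 3

We parametrize stationary models by $(m,g)$. By (1) and the Neumann series for $R$, the map $\Psi_J$ is $C^1$ on $\mathbb R\times\{g\in L^1(Q):\|g\|_1<1\}$.

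Write $\Delta_J(\theta,\theta')=|\Psi_J(\theta)-\Psi_J(\theta')|_1$. The coordinates of $\Psi_J$ are sums of disjoint groups of coordinates of $\Psi_{J+1}$, so $\Delta_J$ is nondecreasing in $J$. By stationarity, the $\Psi_J$ together determine the first three moment measures on $\operatorname{int}\mathcal S\times\mathbb R$.

**Lemma 4.** *Let $\theta_k=(m_k,g_k)$ and $\theta_k'=(m_k',g_k')$ converge in $\mathbb R\times L^1(Q)$ to STHPs satisfying Assumption 1. Let $\epsilon_k>0$ be bounded, and suppose that*
$$(m_k-m_k',\,g_k-g_k')/\epsilon_k\to(\dot m,h),\qquad\Delta_k(\theta_k,\theta_k')=o(\epsilon_k).$$
*Then $(\dot m,h)=0$.*

*Proof.* By Theorem 1, the two limits are the same model $(m,g)$. The derivative of every $\Psi_J$ at this model in the direction $(\dot m,h)$ is then zero. So $\dot m=0$, and the derivatives $\dot\kappa^{(2)},\dot\kappa^{(3)}$ vanish at small spatial lags. By Lemma 2 they are negligible.

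Put $q=\tilde h/D$. Differentiating a product of factors $1/D(\omega)$ multiplies it by the sum of the corresponding $q(\omega)$. In particular, $\dot\kappa^{(2)}$ has transform
$$\frac{q(\zeta)+q(-\zeta)}{D(\zeta)D(-\zeta)}.$$
We apply Lemma 3 three times with $g_1=g_2=g$, cancelling factors by (7). The identities below hold near the apex, wherever their terms are defined.

- Multiplying by $D(\zeta)D(-\zeta)^2$ gives $\tilde h=0$ on $\Sigma$. By (5), $q$ is therefore holomorphic near $\zeta^*$.
- Multiplying by $D(-\zeta)^2$ now leaves only a simple pole, and gives $q(\zeta)+q(-\zeta)=0$ on $\Sigma$.
- Multiplying the transform of $\dot\kappa^{(3)}$ by $\Pi$ also leaves only simple poles. Among the four products in (2), only the first has a pole in both variables. Hence $q(\zeta)+q(-\zeta)+q(\zeta-\zeta')+q(\zeta')=0$ on $\Sigma^2$.

Thus $q(\zeta-\zeta')=-q(\zeta')$. Lemma 1 gives $\tilde h=q(0)D$ near $0$, and hence everywhere. At imaginary infinity $\tilde h\to0$ and $D\to1$. So $q(0)=0$ and $h=0$. ∎

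*Stability.* We claim that $|\theta-\theta'|\le C\Delta_{J_0}(\theta,\theta')$ on $\Theta$, for some $J_0$ and $C$. Otherwise there are $\theta_k\ne\theta_k'$ with $\Delta_k(\theta_k,\theta_k')\le\epsilon_k/k$, where $\epsilon_k=|\theta_k-\theta_k'|$.

Along a subsequence, $\theta_k$, $\theta'_k$ and $(\theta_k-\theta_k')/\epsilon_k$ converge. The normalized difference of the two models then has a nonzero limit. This follows from injectivity if the limits of $\theta_k$ and $\theta_k'$ differ, and from injectivity of the differential if they agree. Lemma 4 gives a contradiction.

*Fluctuations.* Let $\mathcal C_v$ denote a cluster rooted at $v$. For grid cells $A_1,\dots,A_k$,
$$\operatorname{cum}\big(N(A_1),\dots,N(A_k)\big)=\mu\int\mathbb E\prod_i\mathcal C_v(A_i)\,dv\ge0 .$$
The sum of this quantity over all integer time shifts of $A_2,\dots,A_k$ is at most $\mu|A_1|\,\mathbb E\ell^k$.

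A cumulant of products is a sum, over indecomposable partitions, of products of cumulants [6, Theorem 2.3.2]. It follows that every joint cumulant of coordinates of $n_T\widehat\Psi_J$ is $O(T)$, and that $T\operatorname{Cov}(\widehat\Psi_J)$ converges. In particular, each coordinate of $\widehat\Psi_J$ has variance at most $C/T$. This holds uniformly in $J\le T/2$ and over compact sets of models. By the method of cumulants, $\sqrt T(\widehat\Psi_J-\Psi_J(\theta))$ converges in law to $\mathcal N(0,V)$.

*Conclusion.* By (3), $|\Psi_J(\widehat\theta)-\Psi_J(\theta)|_2\le2|\widehat\Psi_J-\Psi_J(\theta)|_2$. With stability, this gives the risk bound. At an interior point, stability also makes the Jacobian injective. Linearizing the first-order condition of (3) gives
$$\widehat\theta-\theta=B\big(\widehat\Psi_J-\Psi_J(\theta)\big)+o_P(T^{-1/2}).\qquad∎$$

### A.6 Proof of Theorem 4, part 1

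The class $\mathcal F$ is compact in $\mathbb R\times L^2(Q)$. Cut $Q$ into $L^{d+1}$ congruent boxes. Let $\mathsf P_L$ be the orthogonal projection of $L^2(Q)$ onto the piecewise polynomials of degree at most $\lceil\beta\rceil$. Then $\|g-\mathsf P_Lg\|_2\le CL^{-\beta}$ on $\mathcal F$.

Let $\varrho=m^2+m(\kappa^{(2)}-\delta_0)$, restricted to $Q$. This is the intensity of pairs of distinct events as a function of their lag. It is bounded in $L^2(Q)$ over $\mathcal F$.

*Stability.* There are $J$ and $C$ such that, for all $L$ and all $\theta,\theta'\in\mathcal F$,
$$|m-m'|+\|g-g'\|_2\le C\Big(\Delta_J(\theta,\theta')+\|\mathsf P_L(\varrho-\varrho')\|_2+\|(I-\mathsf P_L)(g-g')\|_2\Big).\tag{14}$$
Suppose not. Then (14) fails with $J=C=k$ for some $\theta_k,\theta_k',L_k$. We may assume that both sequences of models converge.

Let $\epsilon_k$ be the left side of (14), and put $h_k=(g_k-g_k')/\epsilon_k$. The first-order coordinates of $\Psi_J$ give $m_k-m_k'=o(\epsilon_k)$. Hence $\mathsf P_{L_k}(\kappa^{(2)}_k-\kappa_k'^{(2)})=o(\epsilon_k)$.

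Write $\check f(u)=f(-u)$. From $\kappa^{(2)}=R*\check R$ and $R-R'=R*R'*(g-g')$, we get
$$\frac{\kappa^{(2)}_k-\kappa_k'^{(2)}}{\epsilon_k}=h_k*R_k*R_k'*\check R_k+\check h_k*\check R_k*\check R_k'*R_k'=h_k+\check h_k+f_k .$$
Here $f_k=h_k*a_k+\check h_k*b_k$, where $a_k$ and $b_k$ converge in $L^1$. Convolution with an $L^1$ function is a compact operator between $L^2$ spaces of bounded sets. So $(f_k)$ is relatively compact in $L^2(Q)$.

Since $\check h_k=0$ almost everywhere on $Q$, we obtain $h_k=-\mathsf P_{L_k}f_k+o(1)$. Along a subsequence, $L_k$ is constant or tends to infinity, so $\mathsf P_{L_k}$ converges strongly. Hence a subsequence of $h_k$ converges in $L^2$ to a function of norm one. This contradicts Lemma 4 and proves (14).

*Upper bound.* By the hypothesis on $\mathcal W$, the volume $V_{\mathcal S}(y)=|\mathcal S\cap(\mathcal S-y)|$ is bounded below on $\mathcal W$. Take an orthonormal basis $(e_j)$ of the range of $\mathsf P_L$, each element supported in one box, so that $\sum_j|e_j|\le CL^{(d+1)/2}$. Define
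$$\widehat\varrho=\sum_j\widehat\varrho_je_j,\qquad\widehat\varrho_j=\frac1{T-W_T}\sum_{\substack{u\ne u'\in N\cap O_T\\ t\le T-W_T}}\frac{e_j(u'-u)}{V_{\mathcal S}(x'-x)},$$
where only pairs with $u'-u\in Q$ contribute. Then $\mathbb E\widehat\varrho=\mathsf P_L\varrho$.

The Poincaré inequality for the Poisson process of clusters [11, Theorem 18.7] states that
$$\operatorname{Var}F(N)\le\mu\int\mathbb E\big(F(N+\mathcal C_v)-F(N)\big)^2dv,$$
with $\mathcal C_v$ independent of $N$. Adding a cluster of size $\ell$ changes $\widehat\varrho$ in $L^2$ norm by at most
$$\frac{CL^{(d+1)/2}}T\sum_{u\in\mathcal C_v\cap O_T}\big(\ell+N(u+Q)+N(u-Q)\big).$$
The Cauchy–Schwarz inequality and stationarity give
$$\mathbb E\|\widehat\varrho-\mathsf P_L\varrho\|_2^2\le CL^{d+1}T^{-2}|O_T|\,\mathbb E\ell^4\le CL^{d+1}/T .$$

Now minimize $|\widehat\Psi_J-\Psi_J(\theta)|_1+\|\widehat\varrho-\mathsf P_L\varrho_\theta\|_2$ over $\mathcal F$. By (14), the squared risk is at most $C(L^{d+1}/T+L^{-2\beta})$. Choose $L\asymp T^{1/(2\beta+d+1)}$.

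*Lower bound.* Fix $\mu$. In a box where $g_0$ is bounded below, place of the order of $L^{d+1}$ disjoint smooth bumps, each with integral zero, width of order $1/L$ and height $\epsilon L^{-\beta}$. For a small constant $\epsilon$, adding these bumps to $g_0$ with arbitrary signs gives kernels in $\mathcal F$.

All these kernels have the same mass $\alpha$. Their genealogical trees therefore have the same law. Given the tree, the displacements are independent with density $g/\alpha$. Changing one sign changes this density by at most $C\epsilon^2L^{-2\beta-d-1}$ in squared Hellinger distance.

The data are a function of the Poisson process of clusters that meet $O_T$. For given displacements, the root positions for which a cluster meets $O_T$ have measure at most $\ell|O_T|$. Squared Hellinger distance is subadditive over products, and between Poisson laws it is at most the one between their intensities. Neighbouring data laws are thus at squared distance at most
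$$C\mu|O_T|\,\mathbb E[\ell^2]\,\epsilon^2L^{-2\beta-d-1}\le C\epsilon^2 .$$
For small $\epsilon$, Assouad's lemma [18, Theorem 2.12] gives $\mathcal R_T^2\ge cL^{-2\beta}$. ∎

### A.7 Proof of Theorem 4, part 2: lower bound

Let $|\cdot|_{\mathcal S}$ be the norm whose unit ball is $\mathcal S-\mathcal S$. Choose $y$ interior to $\mathcal W$ with $|y|_{\mathcal S}>1$. Choose a smooth $\varphi\ne0$ with $|\varphi|\le1$ and $\int\varphi=0$, supported in $\{|x|_{\mathcal S}<|y|_{\mathcal S}-1\}$. Set
$$n=\lceil\log T\rceil,\qquad k=n^5,\qquad\epsilon=k^{-\beta-1},$$
$$w(x,t)=\epsilon\,\varphi\big(n(x-y)\big)\sin(kt),\qquad g_\pm=g_0(1\pm w).$$
For large $T$, both kernels belong to $\mathcal F$ and have the same mass $\alpha$. Moreover $\|g_+-g_-\|_2\asymp\epsilon n^{-d/2}$. We use the same $\mu$ in both models.

For each cluster that meets $O_T$, reveal its tree, the set $I$ of its vertices lying in $\mathcal S\times\mathbb R$, and their positions. These objects form a Poisson process that determines the data. The total variation distance between the two data laws is therefore at most the $L^1$ distance between the two intensities.

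Fix a tree with $\ell$ vertices. For an edge $e$, let $u_e$ be the displacement from parent to child, and put $G=\prod_eg_0(u_e)/\alpha$. The intensities of the vertex positions differ by
$$2\mu\,G\sum_{|F|\text{ odd}}\ \prod_{e\in F}w(u_e),\tag{15}$$
where $F$ runs over sets of edges. Let $\mathcal H$ be the set of configurations that meet $O_T$. Then $\int_{\mathcal H}G\le\ell|O_T|$.

*Terms with $|F|>n$.* We have $\sum_{j>n}\binom\ell j\epsilon^j\le\epsilon^{n/2}(1+\sqrt\epsilon)^\ell$. After averaging over the tree, these terms contribute at most $CT\epsilon^{n/2}$.

*Terms with $|F|\le n$.* Fix $I$, and suppose first that every vertex of odd degree in $F$ belongs to $I$. Repeatedly removing a path between two leaves decomposes the forest $F$ into paths whose endpoints have odd degree in $F$. Since $|F|$ is odd, one of these paths has odd length $j\le n$.

If $\prod_Fw(u_e)\ne0$, the spatial displacement between the endpoints of this path is an odd multiple of $y$, up to an error of norm less than $j(|y|_{\mathcal S}-1)/n$. Its norm therefore exceeds $1$. This is impossible for two points of $\mathcal S$, so the term vanishes.

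Otherwise some vertex $v\notin I$ has odd degree in $F$. Its time $t_v$ is not revealed and is integrated over all of $\mathbb R$. The product $\prod_Fw(u_e)$ is bounded by $1$ and changes sign under $t_v\mapsto t_v+\pi/k$. We may therefore replace $G$ by half the difference of $G$ and its translate without changing the integral. Doing this $n$ times gives
$$\Big|\int G\prod_{e\in F}w(u_e)\,dt_v\Big|\le\Big(\frac\pi{2k}\Big)^n\int|\partial_{t_v}^nG|\,dt_v .$$

The kernel $g_0$ satisfies $\|\partial_t^jg_0\|_1\le\alpha C^j(j!)^2$. Leibniz's rule gives
$$\int_{\mathcal H}|\partial_{t_v}^nG|\le\ell^{n+1}|O_T|\,C^n(n!)^2 .$$
Different sets $I$ correspond to disjoint parts of $\mathcal H$. There are at most $\ell$ choices of $v$ and $\ell^n$ choices of $F$. Since $\mathbb E\ell^{2n+2}\le(Cn^2)^n$, these terms contribute at most
$$CT(Cn^4/k)^n=CT(C/n)^n .$$

Both contributions tend to zero. Le Cam's two-point bound [18, Theorem 2.2] gives $\mathcal R_T\ge c(\log T)^{-5(\beta+1)-d/2}$. ∎

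### A.8 Proof of Theorem 4, part 2: upper bound

This bound holds for every window. Put $\beta'=\min(\beta,1/2)$. We show that, for all large integers $t$ and all $\theta_1,\theta_2\in\mathcal F$,
$$\Delta_{t^2}(\theta_1,\theta_2)\le e^{-t^2}\quad\Longrightarrow\quad\|g_1-g_2\|_2\le t^{-\beta'/5}.\tag{16}$$
Given (16), use the estimator (3) on $\mathcal F$, with $J=t^2$ and $t=\lfloor(\log T)^{1/3}\rfloor$. The vector $\widehat\Psi_J$ has $e^{O(J)}=T^{o(1)}$ coordinates, each of variance $O(1/T)$. So the premise of (16) holds for $(\widehat\theta,\theta)$ with probability $1-T^{-1+o(1)}$. This gives $\mathcal R_T\le C(\log T)^{-\beta'/15}$.

Suppose that (16) fails along a sequence $t\to\infty$. By compactness and Theorem 1, we may assume that $g_1$ and $g_2$, which now depend on $t$, converge in $L^1$ to the same kernel $g$. Then $D_i\to D$ uniformly on sets with bounded real part. Also $\gamma_i$, $\tau_i$ and the apexes converge to those of $g$. We repeat the proof of Theorem 1 while keeping track of errors.

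*Tiny quantities.* Call a quantity *tiny* if it is at most $\exp(-t^{1/3-o(1)})$. Consider uniformly bounded holomorphic functions on a fixed polydisc. Suppose they are tiny in $L^2$ on a real ball of radius $t^{-1/2}$ that stays away from the boundary. Then they are tiny on every compact subset of the polydisc.

Indeed, they are locally uniformly Lipschitz, hence tiny in supremum norm on a cube inscribed in the ball. A segment of length $ct^{-1/2}$ has harmonic measure at least $c/\log t$, so the two-constants theorem applies in one variable at a time. As a consequence, a factor that converges to a nonzero holomorphic function can be cancelled from a tiny product.

*Uniform form of Lemma 2.* Let $\nu=\kappa_1^{(k)}-\kappa_2^{(k)}$, $k=2,3$. Approximate test functions by functions that are constant on products of cells of $\mathcal G_{t^2}$. The premise of (16) then gives $|F|\le C\|\chi\|2^{-t^2}$ at the interpolation nodes in the proof of Lemma 2. This is smaller than the error $e^{-At}$ already allowed there. The Riemann–Lebesgue bound is uniform on compact subsets of $L^1$. So (8) holds at time $t$, with constants uniform along the sequence.

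*Uniform form of Lemma 3.* The proof of (9) uses lower bounds for $|D|$ on the regions swept by the contours, and the presence of one simple zero inside the circle. Both properties persist under the convergence above. Hence (9) holds uniformly for each measure $P_i*R_i^{\otimes n}$ occurring in Section A.3. In it we use the function $\gamma_i$ of that measure, and take $(z^*,s^*)$ to be the apex of $g_1$ for both $i$.

*Steps 1 and 2.* In Step 1 of Section A.3, inequality (10) shows that $D_2(\zeta)D_2(-\zeta)$ is tiny on the complex graph of $\gamma_1$ near the apex. Cancel $D_2(-\zeta)$ using (7) for the limit kernel. By (5), $\gamma_1-\gamma_2$ is tiny on a fixed complex neighbourhood of $z^*$.

In Step 2, we may therefore replace $\gamma_2$ by $\gamma_1$ in the integral (9) at a tiny cost. This uses the fact that the transforms $\tilde\chi$ chosen in Lemma 3(b) are uniformly bounded on a fixed neighbourhood of the apex. The argument leading to (10) then applies to the difference of the two residues. After cancellation, (11) and (12) hold on $\Sigma_1$ up to tiny errors.

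*Step 3.* Put $\vartheta=D_1(0)/D_2(0)$ and $f=D_1-\vartheta D_2$. Comparing (12) with its value at $\zeta=\zeta'$ shows that $f(\zeta-\zeta')$ is tiny. Since $\gamma_1\to\gamma$ in $C^1$, these differences cover a fixed real ball. Hence $f$ is tiny on the complex unit ball.

The homogeneous term of degree $j$ in the Taylor series of $f$ is thus at most a tiny multiple of $|\zeta|^j$. By finite support, it is also at most $C(C|\zeta|)^j/j!$. Use the first bound for $j\le t^{3/10}$ and the second for larger $j$. With $M=t^{1/4}$, this gives
$$|f(\zeta)|\le Ce^{-M}\qquad\text{for }|\zeta|\le M .$$

Kernels in $\mathcal F$ satisfy $\|g(\cdot+u)-g\|_2\le C|u|^{\beta'}$. Their Fourier transforms therefore have $L^2$ norm at most $CM^{-\beta'}$ outside the ball of radius $M/2$. Taking the $L^2$ norm of $f=(1-\vartheta)-\tilde g_1+\vartheta\tilde g_2$ over the imaginary annulus $M/2\le|\zeta|\le M$ gives
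$$|1-\vartheta|\,M^{(d+1)/2}\le CM^{-\beta'}.$$
Finally, $\tilde g_2-\tilde g_1=f-(1-\vartheta)D_2$. Plancherel's theorem yields $\|g_1-g_2\|_2\le CM^{-\beta'}=Ct^{-\beta'/4}$. For large $t$ this contradicts the failure of (16). ∎
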